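\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\leaf}{leaf}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf On the Number of Levels in Hierarchical Mixture of Experts:\\ Exponential and Infinite Separations at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
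A Hierarchical Mixture of Experts (HMoE) routes each input through several levels of gates. We ask whether a level can be traded for more experts, and prove that at every depth the trade can be exponentially expensive or impossible. For each $D\ge2$ we give a $D$-level Gaussian HMoE with $k^D$ experts and unit-norm gates. Every Softmax HMoE with fewer levels that approximates it uniformly has $2^{\Omega(k)}$ experts, whatever its parameters, and this is tight for $D-1$ levels. For an explicit covariate law on $[-R,R]^d$, the same bound holds on average for $L$-level models unless their gating norm reaches $R^{\lceil D/L\rceil-1}$, up to factors polynomial in $d$. At that norm no extra experts are needed. Under Laplace gating, no number of experts replaces one level, even if the shallower model mixes Laplace and Softmax gates and makes them far sharper than those of the target. In all the lower bounds, the shallower model does essentially no better than one that ignores the input.
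\end{abstract}

\section{Introduction}
A mixture of experts (MoE) \cite{jacobs} combines simple predictors, called experts, with weights that a gate computes from the input. It is now a standard way to enlarge a model at a moderate computational cost \cite{shazeer}. The Hierarchical Mixture of Experts (HMoE) \cite{jordan} replaces the single gate by a tree of gates, so that each routing decision can depend on the preceding ones.

Nguyen, Han, Harris, Saria and Ho \cite{source} studied two-level Gaussian HMoE with Softmax gates and with the Laplace gates of \cite{fusemoe}. In their experiments the hierarchy outperforms a flat MoE with the same number of experts, notably on multimodal and corrupted inputs, although it takes longer to compute. Their theory compares gating functions within the two-level model. It leaves open the question behind the architecture: \emph{is a level ever necessary, or can a shallower model with more experts do the same job?} We answer this question for every number of levels and for both gating functions.

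\head{Related works.} The statistical theory of HMoE mostly concerns estimation in a given architecture \cite{source,rates,gated}; see \cite{zhang} for recent progress on the polynomial systems and identifiability issues behind such rates. We use none of these estimation results. Jiang and Tanner \cite{jiang} bounded the approximation error of HMoE in terms of the number of experts, and Wang and E \cite{wang} showed that stacked MoE layers represent exponentially many pieces. These are upper bounds and do not separate depths. Boix-Adser\`a and Rigollet \cite{boix} proved an exponential separation in a different parameter, the number of active experts in one layer. Okazaki and Yano \cite{okazaki} noted that bounded gates make even an infinite MoE Lipschitz in the covariate. This obstruction does not apply here, since our competitors may have much larger Lipschitz constants than the target.

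Depth separations for neural networks include \cite{eldan,telgarsky}, and Safran \cite{safran} recently separated consecutive depths of ReLU networks exponentially. Xiao and Jia \cite{xiao} study depth and norm for circuits of softmax units that model choice from a menu. These results concern other models. Our target is a version of pointer chasing \cite{ps,nw}, and our proofs follow the plan of round elimination \cite{mnsw}. Pointer chasing has been used for lower bounds on sequence models, for example in \cite{sanford,zubic}. Our upper bound uses the classical encoding of priorities by geometrically decreasing weights, as in \cite{beigel}. To our knowledge, no published result gives a superpolynomial separation between all consecutive numbers of gating levels.

\head{Contributions.} We construct one explicit $D$-level model with $k$ branches per gate, and prove three results about it.

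\head{1. An exponential separation at every depth.} A Softmax HMoE with fewer than $D$ levels needs $2^{\Omega(k)}$ experts to represent the target on an open set, or to approximate it uniformly with Total Variation error noticeably below $1/2$. Its parameters are unrestricted. For $D-1$ levels the bound is tight.

\head{2. The price of removing levels.} Suppose that the features irrelevant to an input have size $R$, while the relevant ones are small. An $L$-level model with subexponentially many experts then needs gating norm of order $R^{\lceil D/L\rceil-1}$, and this norm suffices.

\head{3. An infinite separation for Laplace gating.} A $D$-level HMoE with any combination of the two gates of \cite{source} can be out of reach of all $(D-1)$-level Laplace models, whatever their number of experts, centers and biases. This remains true if the shallower model mixes the two gates and makes them $k^{1/5}$ times sharper than those of the target.

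\head{Organization.} Section~\ref{sec:prelim} defines the models and the target. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses them. The lower bounds are proved in Section~\ref{sec:proofs}, and the remaining statements in the Appendices.

\head{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_a$ for a standard basis vector, and $t_+=\max\{t,0\}$. For a set $P$, let $P-P=\{x-y:x,y\in P\}$. The Total Variation distance is $V(p,p')=\frac12\int|p-p'|$. The Gaussian density with mean $m$ and variance $\nu$ is $\cN(\cdot|m,\nu)$. Asymptotic notation refers to $k\to\infty$ with $D$ and $\eps$ fixed.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
A Gaussian HMoE on $\R^d$ consists of a finite rooted tree, a score $s_c:\R^d\to\R$ for each non-root node $c$, and an expert for each leaf. The parent of $c$ passes the input $x$ to $c$ with probability
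\[
g_c(x)=\frac{\exp(s_c(x))}{\sum_{c'}\exp(s_{c'}(x))},
\]
where $c'$ runs over the children of that parent. Let $G_c(x)$ be the product of these probabilities along the path from the root to $c$, and let $G(x)=(G_\ell(x))_\ell$ be the resulting law on the leaves. The conditional density is
\[
p(y|x)=\sum_{\ell}G_\ell(x)\,\cN(y|\eta_\ell^\top x+\tau_\ell,\nu_\ell).
\]
Each internal node uses one of two gates for its children:
\begin{itemize}
\item a \emph{Softmax gate}, with $s_c(x)=\omega_c^\top x+\beta_c$;
\item a \emph{Laplace gate}, with $s_c(x)=-\lambda_c\|x-\omega_c\|+\beta_c$ and $\lambda_c\ge0$. The gate of \cite{source,fusemoe} has $\lambda_c=1$, and we call it \emph{standard}.
\end{itemize}
The \emph{gating norm} is the largest Lipschitz constant of a score. This constant is $\|\omega_c\|$ for a Softmax gate and $\lambda_c$ for a Laplace gate. We never restrict the biases, the Laplace centers, or the expert parameters $\eta_\ell\in\R^d$, $\tau_\ell\in\R$ and $\nu_\ell>0$.

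The model has \emph{$L$ levels} if all its leaves have depth $L$. Nodes with one child are allowed, so this covers every tree of depth at most $L$. A \emph{Softmax HMoE} has only Softmax gates. A \emph{Top-1 HMoE} has affine scores and always passes $x$ to the first child with the largest score.

\subsection{The Pointer Model}
Fix $D\ge2$, $\eps\in(0,1/20]$ and $k=2^b$ with $b\ge1$. Put
\begin{equation}\label{eq:const}
d=Dkb,\qquad r=Db^{3/2}/\eps,\qquad \mu=\eps^{-2},\qquad C=(81\cdot12^D/\eps^2)^2 .
\end{equation}
We split $x\in\R^d$ into $D$ \emph{layers} of $k$ \emph{blocks} $x_{j,i}\in\R^b$, indexed by $j\in[D]$ and $i\in\{-1,1\}^b$. The sign pattern of a block therefore points to a block of the next layer. Let $i_0=(1,\dots,1)$.

\head{Target.} The nodes at depth $j$ of the target $p_*$ are the sequences $(i_1,\dots,i_j)$ of sign patterns, with scores
\[
s_{(i_1,\dots,i_j)}(x)=i_j^\top x_{j,i_{j-1}}/\sqrt b .
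\]
The leaf $(i_1,\dots,i_D)$ carries the expert $\cN(y|\mu\, i_{D,1},1)$, where $i_{D,1}$ is the first entry of $i_D$. Thus $p_*$ is a $D$-level Softmax HMoE with $k^D$ experts and gating norm $1$.

\head{Covariates.} For $R\ge r$, we generate $X\sim\cD_R$ as follows. Draw $U=(U_1,\dots,U_D)$ uniformly from $([-r,r]^b)^D$, and put $I_0=i_0$ and $I_j=\sign(U_j)$. Set
\[
X_{j,I_{j-1}}=U_j\qquad(j\in[D]),
\]
and draw all other coordinates independently and uniformly from $[-R,R]$. We call the blocks $(j,I_{j-1})$ \emph{active}. For any $x\in\R^d$ we write $x_{(j)}=x_{j,I_{j-1}}$ and $x_{(>j)}=(x_{(j+1)},\dots,x_{(D)})$. The \emph{label} is $T=I_{D,1}\in\{-1,1\}$. It is a function of $X$, obtained by following the pointers.

This is an idealized multi-domain input. Each domain has its own features, which identify a sub-domain, and the features of all other domains are noise of size $R$.

\head{Laplace versions.} Let $A=4DdR^2/\eps$. At any chosen set of internal nodes of $p_*$, replace each child's score $\omega_c^\top x$ by the standard Laplace score $-\|x-A\omega_c\|$. We call the result a \emph{version} of $p_*$ at scale $R$. For $D=2$, the versions include models of all three types considered in \cite{source}.

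\subsection{From Accuracy to Density Approximation}
Let $J_{\pm1}=[\pm\mu-1/\eps,\pm\mu+1/\eps]$. The \emph{accuracy} of a conditional density $p$ is
\[
\Acc_R(p)=\PP(Y\in J_T),\qquad X\sim\cD_R,\quad Y|X\sim p(\cdot|X).
\]
\begin{proposition}\label{prop:target}
Let $R\ge r$, and let $\bar p$ be $p_*$ or any of its versions at scale $R$. Then $\Acc_R(\bar p)\ge1-\eps$. Consequently, $\Acc_R(p)\le\frac12+4\eps$ implies
\begin{equation}\label{eq:fail}
\E_{X\sim\cD_R}\big[V(p(\cdot|X),\bar p(\cdot|X))\big]\ge\tfrac12-5\eps .
\end{equation}
\end{proposition}
The density $\frac12\cN(y|\mu,1)+\frac12\cN(y|-\mu,1)$ has error at most $1/2$ at every $x$. So \eqref{eq:fail} says that $p$ gains almost nothing from the covariate. The next lemma prevents a linear expert from doing the work of a missing gate.
\begin{lemma}\label{lem:unimodal}
If $T$ is uniform on $\{-1,1\}$ and $Y$ has a log-concave density, then $\PP(Y\in J_T)\le\frac12+2\eps$, whatever their joint law.
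\end{lemma}
Both statements are proved in Appendix~\ref{app:prelim}.

\section{Separations between Numbers of Levels}\label{sec:results}
\subsection{Softmax Gating Gaussian HMoE}
\noindent\textbf{Challenges.} Consider a gate that tries to follow several pointers at once. The small active block of one layer must outweigh the large inactive blocks of the next. This suggests that the weights must drop by a factor of about $R$ per layer, and soon become too small to read anything. The difficulty is that a gate may use large weights that cancel, or cut the cube into thin slabs that involve all layers. Then every single coordinate can have a large effect on the routing. Counting bits, as in communication complexity, is not enough either: by Theorem~\ref{thm:upper}, one gate with large weights does solve the problem. We combine an information bound with a contraction argument on convex cells.

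\begin{theorem}\label{thm:softmax}
Let $1\le L<D$, $q=\lceil D/L\rceil-1$ and $R\ge Cd^5$. Let $p$ be an $L$-level Softmax HMoE with
\[
\text{at most }\ e^{k/C}\ \text{ experts}\qquad\text{and}\qquad\text{gating norm at most }\ \Big(\frac{R}{Cd^5}\Big)^{q}.
\]
Then $\Acc_R(p)\le\frac12+4\eps$. In particular, $\E_{X\sim\cD_R}[V(p(\cdot|X),p_*(\cdot|X))]\ge\frac12-5\eps$.
\end{theorem}
The proof is in Section~\ref{sec:proof-softmax}. Both restrictions have the right order.

\begin{theorem}\label{thm:upper}
(a) Let $1\le L<D$, $q=\lceil D/L\rceil-1$ and $R\ge r$. Some $L$-level Softmax HMoE $p$ with $k^D$ experts and gating norm at most $(CdR)^q$ satisfies $\E_{X\sim\cD_R}[V(p(\cdot|X),p_*(\cdot|X))]\le\eps$.

(b) Some $(D-1)$-level Softmax HMoE with $k^{D-1}2^k$ experts and gating norm at most $\sqrt{2k}$ equals $p_*$ everywhere.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Since $p_*$ does not depend on $R$, we may let $R$ grow and remove the norm restriction altogether.

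\begin{corollary}\label{cor:free}
Let $p$ be a Softmax or Top-1 HMoE with fewer than $D$ levels, at most $e^{k/C}$ experts, and arbitrary parameters. Then $\Acc_R(p)\le\frac12+4\eps$ for all sufficiently large $R$, and hence
\[
\sup_{x\in\R^d}V(p(\cdot|x),p_*(\cdot|x))\ge\tfrac12-5\eps .
\]
Moreover, the smallest $(D-1)$-level Softmax HMoE that equals $p_*$ on a given nonempty open set of covariates has $2^{\Theta(k)}$ experts.
\end{corollary}
The proof is in Section~\ref{sec:proof-cor}. We note two consequences.

\head{(i) Compact parameter spaces.} The analysis in \cite{source} assumes bounded parameters and covariates. Given any bound $B\ge1$ on the gating norm, Theorem~\ref{thm:softmax} applies with $R=Cd^5B$. So polynomial norms are defeated by covariates of polynomial size. The bound holds for every estimator with values in the shallower class, including maximum likelihood, at every sample size.

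\head{(ii) Distribution shift.} A shallow model with large weights can fit the target at one scale $R$. By Corollary~\ref{cor:free}, unless it has exponentially many experts, it falls to chance level once the irrelevant features are amplified enough. The $D$-level model keeps accuracy $1-\eps$ at every scale.

\subsection{Laplace and Mixed Gating Gaussian HMoE}
Laplace gates do not have convex routing regions, so the preceding argument does not apply to them. However, a Lipschitz gate has a limited total sensitivity to the coordinates, however many experts it serves. This leads to a stronger conclusion.

\begin{theorem}\label{thm:laplace}
There is $k_0=k_0(D,\eps)$ such that the following holds for $k\ge k_0$ and $R=k^{1/4}$. Let $p$ be an HMoE with fewer than $D$ levels, any combination of Laplace and Softmax gates, gating norm at most $k^{1/5}$, and \emph{any number of experts}. Then $\Acc_R(p)\le\frac12+4\eps$. In particular, \eqref{eq:fail} holds for $p_*$ and all its versions, including the one with standard Laplace gates at all $D$ levels.
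\end{theorem}
The proof is in Section~\ref{sec:proof-laplace}. Standard Laplace gates have norm $1$, so for them the theorem restricts nothing except the number of levels. In particular, no fixed number of standard Laplace levels is a universal approximator in all dimensions, and each additional level enlarges what can be approximated.

\subsection{Summary of Main Theoretical Findings}
\begin{table}[ht]
\centering
\caption{Number of experts that $D-1$ levels need to approximate the $D$-level target within $\eps$.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\bf Gates & \bf Gating norm $B$ & \bf Error & \bf Experts\\ \hline
Laplace, Softmax or mixed & $B\le k^{1/5}$ & mean, $R=k^{1/4}$ & no number suffices\\ \hline
Softmax & $\sqrt{2k}\le B\le R/(Cd^5)$ & mean under $\cD_R$ & $2^{\Theta(k)}$\\ \hline
Softmax & $B\ge CdR$ & mean under $\cD_R$ & at most $k^D$\\ \hline
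Softmax & unrestricted & uniform on $\R^d$ & $2^{\Theta(k)}$\\ \hline
\end{tabular}
\end{table}
Table~\ref{tab:summary} collects the cost of removing one level. The lower bounds have two further implications.

\head{1. The experts cannot specialize.} Take a router covered by Theorem~\ref{thm:softmax} or \ref{thm:laplace}, attach constant experts with means $\pm\mu$, and let their variances tend to zero. The accuracy bound shows that no function of the selected leaf predicts $T$ with probability above $\frac12+4\eps$. Equivalently, the laws of the leaf given $T=1$ and given $T=-1$ are within $8\eps$ in Total Variation. This is a property of the router, so it holds whatever experts are attached.

\head{2. Averaging does not help.} Accuracy is linear in $p$. Hence both theorems extend to averages, with covariate-independent weights, of arbitrarily many shallower models that each satisfy the hypotheses.

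\section{Discussion}\label{sec:discussion}
A gate at a lower level of a hierarchy can ignore the features that the levels above it have found irrelevant. Our results show that this ability is hard to imitate. A shallower Softmax model must either enumerate the decisions of exponentially many branches, or overpower the irrelevant features with large weights. A shallower standard Laplace model can do neither. This gives one rigorous mechanism consistent with the gains on heterogeneous and corrupted inputs reported in \cite{source}. We do not claim that it is the mechanism at work in those experiments: our covariate law is designed for the separation, and our constants are large.

The theorems concern conditional densities and routing. They make no claim about conditional means, where experts with large coefficients can amplify a small routing advantage.

\head{Future directions.} We do not know whether Theorem~\ref{thm:softmax} holds for Laplace gates with large $\lambda_c$. It would also be useful to treat Top-$K$ routing for $K\ge2$, and to replace the exponential dependence of $C$ on $D$ by a polynomial one.

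\section{Proofs of the Lower Bounds}\label{sec:proofs}
\noindent\textbf{Overview.} In both proofs we erase one active block at a time, and show that more and more gates fail to notice the erasure. At the end, the selected leaf is essentially independent of $U_D$, and Lemma~\ref{lem:unimodal} applies. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave, and so are affine images of log-concave laws \cite{prekopa}.
\item[(F2)] A convex body $P$ of dimension at most $d$ with centroid $g$ satisfies $g-P\subset d(P-g)$ \cite{schneider}.
\item[(F3)] If $W_1,\dots,W_k$ are independent and $\Pi$ takes at most $M$ values, then the mutual informations satisfy $\sum_i\mathrm{I}(\Pi;W_i)\le\log M$. Also $V\le\sqrt{\mathrm{KL}/2}$ \cite{cover}.
\item[(F4)] If independent standard Gumbel variables are added to numbers $s_c$, then $c$ attains the maximum with probability proportional to $e^{s_c}$ \cite{mcfadden}.
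\item[(F5)] If the scores at a node change by amounts lying in an interval of length $\kappa$, each gate probability is multiplied by at least $e^{-\kappa}$, so the gate changes by at most $\kappa$ in $V$. By coupling level by level, the distance between two leaf laws is at most the expected sum of the distances between the gates, along a path drawn from the first law.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:softmax}}\label{sec:proof-softmax}
Let $\gamma=\eps/D$. In a Top-1 HMoE, write $\leaf(x)$ for the leaf reached by $x$. Each set $\{x:\leaf(x)=\ell\}$ is an intersection of half-spaces, hence convex. We say that $x$ \emph{has a margin} if, at every node on its path, the selected score exceeds the scores of all siblings by at least $\gamma$.

\begin{proposition}\label{prop:hard}
Let $p$ be a Top-1 HMoE whose number of levels, number of experts and gating norm satisfy the hypotheses of Theorem~\ref{thm:softmax}. Then
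\[
\Acc_R(p)\le\tfrac12+3\eps+\PP(X\text{ has no margin}).
\]
\end{proposition}

This implies the theorem. Indeed, add an independent Gumbel variable to every bias of the Softmax HMoE. By (F4), the Softmax model is the average of the resulting Top-1 models, which have the same tree and gating norm. Fix $x$ and a node. By (F4) again, the child $c$ wins by at least $\gamma$ with probability
\[
\frac{e^{s_c(x)-\gamma}}{e^{s_c(x)-\gamma}+\sum_{c'\ne c}e^{s_{c'}(x)}}\ge e^{-\gamma}g_c(x).
\]
The noise on the children of a node is independent of the event that the node is reached. So $x$ has no margin with probability at most $L\gamma\le\eps$. Averaging Proposition~\ref{prop:hard} over the noise proves Theorem~\ref{thm:softmax}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $N$ be the number of experts and $B$ the gating norm. Put
\[
\delta=\frac rR,\qquad \theta=\frac{\eps\,6^{-D}}{9d(d+2)},\qquad t=\frac{2^Db\delta}{\theta}.
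\]
Since $b^{3/2}\le k$, we have $br\le d/\eps$. Together with \eqref{eq:const}, this gives $3t\le\sqrt C\,d^3/R$, $Db^2\delta/\theta\le\sqrt C\,d^4/R$ and $2^{D+3}br\sqrt d/\gamma\le\sqrt C\,d^2$. The hypotheses and $q\ge1$ therefore imply
\begin{equation}\label{eq:small}
t\le\frac13,\qquad Db^2\delta\le\theta,\qquad \sqrt{\frac{D\log N}{2k}}\le\frac{\eps\,6^{-D}}9,\qquad 2^{D+2}br\sqrt d\,B\,(3t)^q\le\frac\gamma2 .
\end{equation}

\head{Step 1 - Nested convex partitions.} For $0\le j\le D$, let
\[
Q_j=\{x\in[-R,R]^d:\ x_{(l)}=U_l\text{ for all }l\le j\},
\]
and let $\vol_j$ be the uniform probability on $Q_j$. Given $U$, the law of $X$ is $\vol_D$. We define a partition $\cP_j$ of $Q_j$ into at most $N^j$ convex cells, depending only on $U_{\le j}=(U_1,\dots,U_j)$. Start with $\cP_0=\{Q_0\}$.

Let $j<D$ and $P\in\cP_j$. The position of the active block of layer $j+1$ is determined by $U_{\le j}$. Call $P$ \emph{wide} if for each $a\in[b]$ there is $v_a\in P-P$ with $(v_a)_{(j+1)}=Re_a$. In that case define the linear map $H_Pu=\sum_au_av_a/R$ from $\R^b$ to $\R^d$. If $P$ is not wide, let $H_Pu$ have the entries $u$ in the active block of layer $j+1$ and zeros elsewhere. In both cases, for $u\in[-r,r]^b$,
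\[
(H_Pu)_{(j+1)}=u,\qquad (H_Pu)_{(l)}=0\ \ (l\le j),\qquad \|H_Pu\|_\infty\le2br .
\]
If $P$ is wide, then also $H_Pu\in b\delta(P-P)$, because $P-P$ is convex and symmetric.

The cells of $\cP_{j+1}$ are labelled by pairs $(P,\ell)$, where $P\in\cP_j$ and $\ell$ is a leaf. They are the convex sets
\begin{equation}\label{eq:cells}
\{x\in P\cap Q_{j+1}:\ \leaf(x-H_PU_{j+1})=\ell\}.
\end{equation}
In words, we erase the next active block by moving along the current cell, and record where the erased point is routed. The vectors $v_a$ are chosen as functions of $U_{\le j}$ and the label of $P$. All conditions are semialgebraic, so the choices can be made semialgebraic, hence measurable.

For wide $P$, let $P^\circ=\{x:x+\theta(P-P)\subset P\}$, a convex subset of $P$. Otherwise let $P^\circ=\emptyset$. Call $x\in Q_j$ \emph{$j$-good} if $x\in P^\circ$ for some $P\in\cP_j$. For $0\le j<D$, put
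\[
\rho_j=\max_{j<l\le D}\E\big[\vol_l\{x:x\text{ is not $j$-good}\}\big].
\]

We need a coupling. Let $Q_{j+1}^0=\{x\in Q_j:x_{(j+1)}=0\}$, which depends only on $U_{\le j}$. Since $b\delta\le\theta$, the translation $x\mapsto x-H_PU_{j+1}$ maps $P^\circ\cap Q_{j+1}$ into $P\cap Q_{j+1}^0$. These translations preserve volume, and their images for different $P$ are disjoint. Given $U$, we can therefore couple $X'\sim\vol_{j+1}$ with a uniform point $X^0$ of $Q^0_{j+1}$ so that
\begin{equation}\label{eq:coupling}
X'\in P^\circ,\ P\in\cP_j\quad\Longrightarrow\quad X^0=X'-H_PU_{j+1}\in P .
\end{equation}
The premise holds for some $P$ with probability at least $1-\rho_j$. The pair $(U_{\le j},X^0)$ is independent of $(U_{j+1},\dots,U_D)$.

\head{Step 2 - The covariate is good at every stage.} We show that
\begin{equation}\label{eq:good}
\sum_{j=0}^{D-1}\rho_j\le\eps .
\end{equation}
Given $U$, draw $x\sim\vol_j$ and let $\Pi$ be the label of its cell in $\cP_j$. Throughout this step, $\xi$ denotes an independent vector of the appropriate length with independent uniform entries in $[-R,R]$. Let $\Delta_j$ be the expectation over $U$ of the distance $V$ between the laws of $(\Pi,x_{(>j)})$ and $(\Pi,\xi)$. Clearly $\Delta_0=0$. We claim that
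\begin{align}
\rho_j&\le3\Delta_j+3d(d+2)\theta &&(j\le D-1),\label{eq:claim1}\\
\Delta_{j+1}&\le2\rho_j+\sqrt{D\log N/(2k)}+Db^2\delta &&(j\le D-2).\label{eq:claim2}
\end{align}
By \eqref{eq:small}, these give $\rho_0\le\eps6^{-D}$ and $\rho_{j+1}\le6\rho_j+\eps6^{-D}$, and \eqref{eq:good} follows.

\smallskip\noindent\emph{Proof of \eqref{eq:claim1}.} Fix $U$ and $l>j$. Let $u=(U_{j+1},\dots,U_l)\in[-r,r]^s$, where $s=(l-j)b$. For a convex set $E\subset Q_j$ and $z\in[-R,R]^s$, let $f_E(z)$ be the fraction of the fiber $\{x\in Q_j:(x_{(j+1)},\dots,x_{(l)})=z\}$ that lies in $E$. Then $f_E(u)=\vol_l(E)$, and $f_E$ is log-concave by (F1). For any number $v$ and any $\zeta\in[-(R-r),R-r]^s$,
\[
f_E(u)\ge\min\{f_E(u+\zeta),f_E(u-\zeta)\}\ge v-(v-f_E(u+\zeta))_+-(v-f_E(u-\zeta))_+ .
\]
Take $\zeta$ uniform. Each of $u\pm\zeta$ has density at most $(1-\delta)^{-s}\le3/2$ with respect to the law of $\xi$. Hence
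\begin{equation}\label{eq:plant}
\vol_l(E)\ge v-3\,\E_\xi(v-f_E(\xi))_+ .
\end{equation}

We now show that every $P\in\cP_j$ satisfies, with $v=\vol_j(P)$,
\begin{equation}\label{eq:percell}
\vol_l(P^\circ)\ge\big(1-3d(d+2)\theta\big)v-3\,\E_\xi(v-f_P(\xi))_+ .
\end{equation}
This is trivial if $v=0$. Let $P$ be wide with $v>0$ and centroid $g$. Applying (F2) to its closure $\overline P$ gives $P-P\subset(d+1)(\overline P-g)\subset(d+2)(P-g)$. So $P^\circ$ contains $(1-\theta')P+\theta'g$, where $\theta'=(d+2)\theta$. Therefore
\[
\E_\xi[f_P(\xi)-f_{P^\circ}(\xi)]=\vol_j(P\setminus P^\circ)\le d(d+2)\theta v,
\]
and \eqref{eq:plant} with $E=P^\circ$ yields \eqref{eq:percell}.

If $P$ is not wide, then for some $a$ its projection to the block $(j+1,I_j)$ has no chord longer than $R$ in the direction $e_a$. The projection thus covers at most half of $[-R,R]^b$. So $f_P(\xi)=0$ with probability at least $1/2$, and the right side of \eqref{eq:percell} is nonpositive.

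Finally, $\sum_P\E_\xi(\vol_j(P)-f_P(\xi))_+$ is the distance between the laws of $(\Pi,x_{(j+1)},\dots,x_{(l)})$ and $(\Pi,\xi)$. Its expectation is at most $\Delta_j$. Summing \eqref{eq:percell} over $P$ and averaging over $U$ proves \eqref{eq:claim1}.

\smallskip\noindent\emph{Proof of \eqref{eq:claim2}.} Use the coupling \eqref{eq:coupling}. Let $P\in\cP_j$ be the cell of $X^0$, let $\Pi^0=(P,\leaf(X^0))$, and let $\Pi'$ be the label of the cell of $X'$ in $\cP_{j+1}$.

Condition on $U_{\le j}$. Then $\Pi^0$ takes at most $N^D$ values, and the blocks of $X^0$ in layers $j+2,\dots,D$ are independent and uniform. The active positions in these layers are $I_{j+1},\dots,I_{D-1}$, and they are independent of $X^0$. Multiply all these positions entrywise by a common element of $\{-1,1\}^b$. This produces $k$ disjoint and identically distributed sets of blocks. By (F3), the mutual information between $\Pi^0$ and $X^0_{(>j+1)}$, conditionally on $U$, is on average at most $D\log N/k$.

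Put $\sigma=(H_PU_{j+1})_{(>j+1)}$, which is a function of $\Pi^0$ given $U$. Consider the conditional laws, given $U$, of
\[
(\Pi',X'_{(>j+1)}),\qquad(\Pi^0,X^0_{(>j+1)}+\sigma),\qquad(\Pi^0,\xi+\sigma),\qquad(\Pi^0,\xi),\qquad(\Pi',\xi).
\]
We bound the expected distances between consecutive laws. The first and the last are at most $\rho_j$, by \eqref{eq:cells} and \eqref{eq:coupling}. The second is at most $\sqrt{D\log N/(2k)}$, by the information bound, (F3) and Jensen's inequality. The third is at most $\max\|\sigma\|_1/(2R)\le Db^2\delta$. This proves \eqref{eq:claim2}.

\head{Step 3 - Each gate follows at most $q$ pointers.} Fix $U$ and a point $x\in Q_D$ that has a margin and is $j$-good for every $j<D$. Let $P_j\in\cP_j$ be its cell, and put
\[
h_j=H_{P_j}U_{j+1},\qquad K_j=2^{-j}\theta\,(P_j-P_j)\qquad(0\le j<D).
\]
The sets $K_j$ are convex and symmetric, and
\[
x+K_j\subset P_j,\qquad K_{j+1}\subset\tfrac12K_j,\qquad h_j/t\in2^{-D}\theta(P_j-P_j)\subset\tfrac12K_j .
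\]
We prove that
\begin{equation}\label{eq:frozen}
\leaf(x-h_{D-1})=\leaf(x).
\end{equation}

Let $c_0,c_1,\dots,c_L$ be the path of $x$, starting at the root. For $m\in[L]$, define
\[
F_m(y)=\max_{c\text{ child of }c_{m-1}}s_c(y)-s_{c_m}(y),\qquad M_{m,j}=\sup_{y\in x+K_j}F_m(y).
\]
The function $F_m$ is convex, nonnegative and $2B$-Lipschitz, and $F_m(x)=0$. So $M_{m,j}$ is nonincreasing in $j$, and $M_{m,0}\le4B\theta R\sqrt d$. If $y\in x+\frac12K_j$, the function $w\mapsto F_m(y+wh_j/t)$ is convex on $[-1,1]$ with values in $[0,M_{m,j}]$. Comparing its values at $w=-t$ and $w=0$ gives
\begin{equation}\label{eq:lip}
|F_m(y-h_j)-F_m(y)|\le tM_{m,j}\qquad\text{for all }y\in x+\tfrac12K_j .
\end{equation}
We make two observations.

\smallskip\noindent\emph{Contraction: if $j\le D-2$ and the path of $x-h_j$ visits $c_{m-1}$, then $M_{m,j+1}\le3tM_{m,j}$.} By \eqref{eq:cells}, all points $y-h_j$ with $y\in P_{j+1}$ follow the path of $x-h_j$. They select the same child of $c_{m-1}$, so $y\mapsto F_m(y-h_j)$ is affine and nonnegative on $P_{j+1}$. On the subset $x+K_{j+1}$, which is symmetric about $x$, it is therefore at most $2F_m(x-h_j)$. By \eqref{eq:lip} at $y=x$, this is at most $2tM_{m,j}$. A second use of \eqref{eq:lip} gives $F_m\le3tM_{m,j}$ on $x+K_{j+1}$.

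\smallskip\noindent\emph{Stability: if $tM_{m,j}\le\gamma/2$, then $c_m$ beats all its siblings strictly at $x-h_j$.} For a sibling $c$, the affine function $s_c-s_{c_m}$ is at most $-\gamma$ at $x$ and at most $M_{m,j}$ at $x-h_j/t$. At $x-h_j$ it is thus at most $-(1-t)\gamma+tM_{m,j}<0$.

\smallskip
Note that $Lq\le D-1$. We show by induction on $m\le L$ that the path of $x-h_j$ visits $c_m$ whenever $mq\le j\le D-1$. This is trivial for $m=0$. Assume it for $m-1$, and apply the contraction at $j=(m-1)q,\dots,mq-1$. For all $j\ge mq$, we obtain from \eqref{eq:small} that
\[
tM_{m,j}\le t\,(3t)^q\cdot4B\theta R\sqrt d=2^{D+2}br\sqrt d\,B\,(3t)^q\le\gamma/2 .
\]
By stability, $x-h_j$ moves from $c_{m-1}$ to $c_m$. This completes the induction, and the case $m=L$, $j=D-1$ is \eqref{eq:frozen}.

\head{Step 4 - Conclusion.} Use the coupling \eqref{eq:coupling} with $j=D-1$ and $X'=X$. Let $P\in\cP_{D-1}$ be the cell of $X^0$, and let $\ell=\leaf(X^0)$. Generate the response $Y$ of the model from an independent standard Gaussian variable $\chi$, and define
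\[
Y'=\eta_\ell^\top(X^0+H_PU_D)+\tau_\ell+\sqrt{\nu_\ell}\,\chi .
\]
If $X$ has a margin and is good at every stage, then $Y=Y'$ by \eqref{eq:frozen}. Now condition on $(U_{\le D-1},X^0)$. This fixes $\ell$ and $H_P$, while $U_D$ remains uniform on $[-r,r]^b$. So $T$ is uniform, and $Y'$ has a log-concave density by (F1). Lemma~\ref{lem:unimodal} gives $\PP(Y'\in J_T)\le\frac12+2\eps$. Together with \eqref{eq:good}, this proves the proposition.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}\label{sec:proof-cor}
A fixed Softmax HMoE has a finite gating norm, so Theorem~\ref{thm:softmax} applies for all large $R$.

In a Top-1 HMoE, first delete every child whose score function equals that of an earlier sibling, since it is never selected. The differences between sibling scores are now finitely many nonzero affine functions. Given $I_1,\dots,I_D$, the coordinates of $X$ are independent and uniform on intervals of length at least $r$. So an affine function $f$ with a linear coefficient $w\neq0$ satisfies $\PP(|f(X)|<\gamma)\le2\gamma/(r|w|)$ for every $R$. Multiplying all scores by a large constant leaves the model unchanged, and makes the probability of having no margin at most $\eps$ for every $R$. Proposition~\ref{prop:hard} then applies for all large $R$.

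In both cases the uniform bound follows from \eqref{eq:fail}. Finally, the density of a Softmax HMoE is real-analytic in $x$. If it equals $p_*$ on a nonempty open set, it equals $p_*$ everywhere. With $D-1$ levels it must then have more than $e^{k/C}$ experts, and Theorem~\ref{thm:upper}(b) gives the matching upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:laplace}}\label{sec:proof-laplace}
We may assume that there are $D-1$ levels. Put $B=k^{1/5}$ and $n=Db$. Both $n$ and $r$ are polylogarithmic in $k$, so $R\ge r$ for large $k$. All the $o(1)$ terms below are uniform over the models considered. They tend to zero because
\[
BR/\sqrt k=B/R=k^{-1/20}.
\]
Let $S$ be the set of the $n$ active coordinates, and let $Z$ be the vector of the other coordinates of $X$. For $z\in[-R,R]^n$, let $(z,Z)\in\R^d$ be the point with active blocks $z$ and remaining coordinates $Z$. Thus $X=(U,Z)$. We will use that each function $\log G_c$ is $2BD$-Lipschitz.

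\head{Step 1 - Linearization of the Laplace gates.} Call a child $c$ of a Laplace node \emph{near} if
\[
\|Z-(\omega_c)_{S^c}\|<\varrho:=R\sqrt{d-n}/6 .
\]
A ball of radius $\varrho$ in dimension $s$ has volume at most $(2\pi e\varrho^2/s)^{s/2}$. Hence each $c$ is near with probability at most $(\sqrt{2\pi e}/12)^{d-n}\le e^{-(d-n)}$.

If $c$ is not near, the concave function $z\mapsto s_c(z,Z)$ has Hessian of norm at most $B/\varrho$. Replace it by its tangent affine function at $z=0$. On $[-R,R]^n$ this changes it by an amount between $0$ and $BnR^2/(2\varrho)$. Give the near children probability zero, and use the uniform gate at a node whose children are all near. We obtain a router $\widetilde G(z)$ on $\R^n$ that depends only on $(S,Z)$, and has Softmax gates of norm at most $B$. By (F5),
\[
\sup_{z\in[-R,R]^n}V\big(G(z,Z),\widetilde G(z)\big)\le\sum_{c\text{ near}}\ \sup_{x\in[-R,R]^d}G_c(x)+\frac{3DBnR}{\sqrt{d-n}} .
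\]
Now $G_c(x)\le e^{2BDR\sqrt d}G_c(0)$ on the cube, and $\sum_cG_c(0)\le D$ whatever the number of nodes. Therefore
\begin{equation}\label{eq:lin}
\E\sup_{z\in[-R,R]^n}V\big(G(z,Z),\widetilde G(z)\big)\le De^{2BDR\sqrt d-(d-n)}+\frac{3DBnR}{\sqrt{d-n}}=o(1).
\end{equation}

\head{Step 2 - Blocks behind an erased pointer have little influence.} Write $U^{[m]}=(U_1,\dots,U_m,0,\dots,0)\in\R^n$. Let $0\le m\le D-2$. Let $\zeta\in\R^n$ be an independent vector that vanishes on the first $m+1$ blocks and has independent uniform entries in $[-R,R]$ elsewhere. We claim that
\begin{equation}\label{eq:alpha}
\alpha_m:=\E\,V\big(\widetilde G(U^{[m]}+\zeta),\widetilde G(U^{[m]}-\zeta)\big)=o(1).
\end{equation}
The point $W=(U^{[m]}+\zeta,Z)\in\R^d$ has independent uniform coordinates in all of the layers $m+2,\dots,D$. It is independent of the active positions in these layers, and each of their coordinates is active with probability $1/k$.

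Form $W'$ by replacing $\zeta$ with an independent copy $\zeta'$, one coordinate at a time. Resampling the coordinate $a$ changes $G$ by at most $\frac12\int_{-R}^R\|\partial_aG\|_1\,dx_a$ in $V$, and this has expectation $R\,\E\|\partial_aG(W)\|_1$. Away from the finitely many Laplace centers,
\[
\sum_{a=1}^d\|\partial_aG\|_1=\sum_\ell G_\ell\,\|\nabla\log G_\ell\|_1\le2BD\sqrt d .
\]
So $\E\,V(G(W),G(W'))\le2BDR\sqrt d/k=o(1)$. The pairs $(\zeta,\zeta')$ and $(-\zeta,\zeta')$ have the same law. The triangle inequality and \eqref{eq:lin} now give \eqref{eq:alpha}.

\head{Step 3 - Each gate follows at most one pointer.} Let $\widetilde G^m(z)$ be the law of the node reached at depth $m$. Let $\mathcal B_m$ be the set of $z\in[-r,r]^n$ whose first $m$ blocks are $U_1,\dots,U_m$, and put
\[
\kappa_m=\E\sup_{z\in\mathcal B_m}V\big(\widetilde G^m(z),\widetilde G^m(U^{[m]})\big).
\]
Then $\kappa_0=0$. We claim that, for $m\le D-2$,
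\begin{equation}\label{eq:rec}
\kappa_{m+1}\le2\kappa_m+4\alpha_m+7Br^2n^{3/2}/R .
\end{equation}
Condition on $(U,Z)$ and write $z_0=U^{[m]}$. For an internal node $w$, denote the gate probabilities and slopes of its children in $\widetilde G$ by $\tilde g_c$ and $\tilde\omega_c$. Define
\[
\Phi_w(\zeta)=\sum_{c,c'}\tilde g_c(z_0)\,\tilde g_{c'}(z_0)\exp\big((\tilde\omega_c-\tilde\omega_{c'})^\top\zeta\big).
\]
This function is convex, even and at least $1$, and
\[
\tilde g_c(z_0+\zeta)\,\tilde g_c(z_0-\zeta)=\tilde g_c(z_0)^2/\Phi_w(\zeta).
\]
Multiply this identity along each path, and discard all factors $1/\Phi_w$ except the one at depth $m$. We obtain
\[
1-V\big(\widetilde G(z_0+\zeta),\widetilde G(z_0-\zeta)\big)\le\sum_\ell\sqrt{\widetilde G_\ell(z_0+\zeta)\widetilde G_\ell(z_0-\zeta)}\le\sum_{w\text{ at depth }m}\frac{\widetilde G_w(z_0)}{\sqrt{\Phi_w(\zeta)}} .
\]
Call $w$ \emph{insensitive} if $\PP_\zeta(\Phi_w(\zeta)\le4)>1/2$. Every other node has $\E_\zeta[1-\Phi_w^{-1/2}]\ge1/4$. So the expected mass that $\widetilde G^m(z_0)$ gives to the other nodes is at most $4\alpha_m$.

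Let $w$ be insensitive, and let $a$ be a coordinate in one of the blocks $m+2,\dots,D$. The convex symmetric set $\{\Phi_w\le4\}$ covers more than half of the cube of $\zeta$. It therefore contains two points that differ by $Re_a$, and hence it contains $\pm Re_a/2$. Thus
\[
\sum_{c,c'}\tilde g_c(z_0)\,\tilde g_{c'}(z_0)\exp\big(R\,|\tilde\omega_{c,a}-\tilde\omega_{c',a}|/2\big)\le8 .
\]
This exponential moment remains useful when the erased pointer is restored. For $z\in\mathcal B_m$ we have $\|z-z_0\|\le r\sqrt n$, so $\tilde g_c(z)\le e^{2Br\sqrt n}\tilde g_c(z_0)$. By Jensen's inequality,
\[
\sum_c|\partial_a\tilde g_c(z)|\le\sum_{c,c'}\tilde g_c(z)\tilde g_{c'}(z)\,|\tilde\omega_{c,a}-\tilde\omega_{c',a}|\le\frac2R\big(\log8+4Br\sqrt n\big)\le\frac{14Br\sqrt n}R .
\]
Let $z\in\mathcal B_{m+1}$, and integrate along the segment from $U^{[m+1]}$ to $z$. The gate of $w$ changes by at most $7Br^2n^{3/2}/R$ in $V$.

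To compare $\widetilde G^{m+1}(z)$ with $\widetilde G^{m+1}(U^{[m+1]})$, first replace the law at depth $m$ by $\widetilde G^m(z_0)$ in both. Both points lie in $\mathcal B_m$, so this contributes at most $2\kappa_m$. Then use the last bound at the insensitive nodes, and the bound $1$ at the others. This proves \eqref{eq:rec}.

\head{Step 4 - Conclusion.} By \eqref{eq:alpha} and \eqref{eq:rec}, $\kappa_{D-1}=o(1)$. With \eqref{eq:lin}, this gives
\[
\E\,V\big(G(X),\widetilde G(U^{[D-1]})\big)=o(1).
\]
So drawing the leaf from $\widetilde G(U^{[D-1]})$ changes the accuracy by $o(1)$. This law depends only on $(U_1,\dots,U_{D-1},Z)$. Given these variables and the leaf, $U_D$ is uniform, and the response is an affine function of $U_D$ plus Gaussian noise. By (F1) and Lemma~\ref{lem:unimodal}, $\Acc_R(p)\le\frac12+2\eps+o(1)$. \qed

\appendix
\section{Proofs of Proposition~\ref{prop:target} and Lemma~\ref{lem:unimodal}}\label{app:prelim}
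\begin{proof}[Proof of Proposition~\ref{prop:target}]
At the node $(I_1,\dots,I_{j-1})$, the gate of $p_*$ draws the $b$ entries of $i_j$ independently. Entry $a$ differs from $\sign(U_{j,a})$ with probability at most $\exp(-2|U_{j,a}|/\sqrt b)$, whose mean is at most $\sqrt b/(2r)$. So $p_*$ misses the leaf $(I_1,\dots,I_D)$ with probability at most $Db^{3/2}/(2r)=\eps/2$. At that leaf, $Y\notin J_T$ with probability at most $\eps^2\le\eps/4$, by Chebyshev's inequality.

For a unit vector $\omega$ and $x\in[-R,R]^d$, we have $A\ge2\|x\|$ and
\[
0\le\|x-A\omega\|-(A-\omega^\top x)\le\frac{\|x\|^2}{2(A-\omega^\top x)}\le\frac{dR^2}A=\frac\eps{4D}.
\]
By (F5), the leaf law of each version is within $\eps/4$ of that of $p_*$. Hence $\Acc_R(\bar p)\ge1-\eps$. Since $T$ is a function of $X$, the left side of \eqref{eq:fail} is at least $\Acc_R(\bar p)-\Acc_R(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unimodal}]
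A log-concave density is unimodal. By symmetry, we may assume that it is nonincreasing on $(0,\infty)$. Its average over $J_1$ is then at most its average over $[0,\mu+1/\eps]$. So $\PP(Y\in J_1)\le(2/\eps)/\mu=2\eps$, and
\[
\PP(Y\in J_T)\le\PP(T=-1)+\PP(Y\in J_1)\le\tfrac12+2\eps.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\noindent\textbf{Part (a).} Split the layers into $L$ consecutive groups of at most $q+1$ layers each. Use one level per group, and keep the leaves and experts of $p_*$. Let $M=8bR$ and $\Gamma=4\log(4Dk^D/\eps)$. For the group $j+1,\dots,j+s$, the node $(i_1,\dots,i_j)$ gives its child $(i_1,\dots,i_{j+s})$ the score
\[
\Gamma\sum_{l=1}^sM^{s-l}\,i_{j+l}^\top x_{j+l,\,i_{j+l-1}} .
\]
Since $\Gamma\le20Db/\eps$ and $br\le d/\eps$, the gating norm is at most $2\Gamma\sqrt b\,M^q\le(320\,brR)^q\le(CdR)^q$.

With probability at least $1-Db/(4r)\ge1-\eps/4$, every entry of $U$ has absolute value at least $1/4$. On this event, consider the node $(I_1,\dots,I_j)$, and compare the correct child with one that first deviates at layer $j+l$. The deviating child loses at least $\Gamma M^{s-l}/2$ in that layer. The later terms of the correct child are nonnegative, so the deviating child regains at most $2bR\,\Gamma M^{s-l-1}=\Gamma M^{s-l}/4$. Each gate therefore errs with probability at most $k^De^{-\Gamma/4}=\eps/(4D)$.

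Thus $p$ misses the leaf $(I_1,\dots,I_D)$ with probability at most $\eps/2$. The same is true of $p_*$ by Appendix~\ref{app:prelim}, so their expected distance is at most $\eps$.

\head{Part (b).} The expert of $p_*$ depends on the last gate only through the sign $i_{D,1}$. We draw this sign in advance for each of the $k$ blocks of layer $D$. Keep the first $D-2$ levels of $p_*$. Give the node $(i_1,\dots,i_{D-2})$ one child for each pair $(i_{D-1},\sigma)$, where $\sigma=(\sigma_i)_i\in\{-1,1\}^k$. This child has the score
\[
\frac1{\sqrt b}\Big(i_{D-1}^\top x_{D-1,i_{D-2}}+\sum_i\sigma_i\,(x_{D,i})_1\Big)
\]
and the expert $\cN(y|\mu\,\sigma_{i_{D-1}},1)$. The gate factorizes, so $(i_{D-1},\sigma_{i_{D-1}})$ has the law that $(i_{D-1},i_{D,1})$ has under $p_*$. The two densities are therefore equal. There are $k^{D-1}2^k$ experts, and the gating norm is $\sqrt{1+k/b}\le\sqrt{2k}$. \qed

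\end{document}
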